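# The Worst-Case Complexity of Smale's Process in CES Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smale's process is the continuous Newton method for clearing a market, and it is the classical second-order alternative to tâtonnement. We study its worst case for consumers with constant-elasticity-of-substitution (CES) utilities. In Fisher markets there is a sharp threshold at the exponent $\rho=-1$. If all exponents lie in $[-1,\bar\rho]$ for a fixed $\bar\rho<1$, the process can be followed from any start with polynomially many Newton steps. For every fixed $\rho<-1$ there are markets with $n$ goods, and budgets spanning a range of $2^{O(n)}$, in which one price swings $2^{\Omega(n)}$ times before the excess demand falls below a constant. A plain tâtonnement needs only $O(n)$ rounds in these markets. From a suitable start, the exponential bound holds for every process that keeps each demand within a constant factor of supply and changes prices by bounded factors. In exchange economies, Smale's process is exponential for every fixed $\rho<0$. For every fixed rational $\rho<-1$, it is PSPACE-hard to compute the equilibrium that it selects to inverse-polynomial accuracy.

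## 1 Introduction

An exchange economy has divisible goods $j=0,1,\dots,n$ and consumers $i=1,\dots,m$. Good $0$ is the numéraire and has price one. Each other good is in unit supply. Consumer $i$ receives the value $w_i$ of her endowment and spends it to maximize the CES utility
$$u_i(\mathbf x)=\Big(\sum_{j:\,c_{ij}>0}c_{ij}^{\,1-\rho_i}x_j^{\rho_i}\Big)^{1/\rho_i},\qquad \rho_i<1,$$
where $\rho_i=0$ stands for the Cobb–Douglas case. She *wants* good $j$ if $c_{ij}>0$, and every good is wanted by someone. With the elasticity $\sigma_i=1/(1-\rho_i)$, her best response is
$$x_{ij}=\frac{w_i\gamma_{ij}}{p_j},\qquad \gamma_{ij}=\frac{c_{ij}\,p_j^{1-\sigma_i}}{\sum_k c_{ik}\,p_k^{1-\sigma_i}}. \tag{1.1}$$
Let $\mathbf x(\mathbf p)$ be the total demand for goods $1,\dots,n$, and let $\mathbf z(\mathbf p)=\mathbf x(\mathbf p)-\mathbf 1$. An equilibrium is a zero of $\mathbf z$. A *Fisher market* is the special case in which the buyers own only the numéraire and want only the other goods, while a seller owns those goods and wants only the numéraire. The buyers' budgets $w_i$ are then constants.

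Smale (1976) proposed to move prices along the Newton direction of $\mathbf z$, with a sign given by the Jacobian determinant. Up to a change of speed, his process is
$$\dot{\mathbf p}=\operatorname{adj}\big(-\nabla\mathbf z(\mathbf p)\big)\,\mathbf z(\mathbf p), \tag{1.2}$$
where $\operatorname{adj}$ is the adjugate. All excess demands change in the same proportion along a trajectory. We ask how long the trajectory can be, and how hard it is to tell where it ends.

### 1.1 Related work and motivation

Tâtonnement can fail to converge in an exchange economy (Scarf 1960). Smale's process converges under boundary and regularity conditions, at the cost of requiring the Jacobian. Saari and Simon (1978) showed that mechanisms of this kind can save little of that information.

Zhang, He, Jiang and Ye (2025) observed that, in a class of Fisher markets containing the CES markets, the Jacobian can be read off the buyers' best responses. They showed that a diagonal scaling makes it well conditioned when the exponent is common, and they designed two Newton-type price processes. One follows a logarithmic barrier path, and the other follows the trajectory of (1.2). They also noted that the worst case of Smale's process was unknown in both the Fisher and the exchange model. This is the question we take up.

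The closest lower bounds concern other settings. Hirsch, Papadimitriou and Vavasis (1989) and Papadimitriou and Yannakakis (2010) proved exponential bounds for general fixed-point maps and excess demand functions given as black boxes. Goldberg, Papadimitriou and Savani (2013) proved PSPACE-completeness for the outcomes of homotopy methods for Brouwer functions and games. For CES exchange economies, finding some equilibrium is a convex problem when $-1\le\rho<0$ (Codenotti et al. 2005) and is PPAD-hard when $\rho<-1$ (Chen, Paparas and Yannakakis 2017).

None of this suggests any difficulty in Fisher markets. For every CES exponent, their equilibrium is unique and solves a convex program (Eisenberg 1961), and first-order dynamics converge linearly (Cheung, Cole and Devanur 2013; Cheung, Cole and Tao 2018).

### 1.2 Contributions

For a fixed exponent $\rho$, we obtain the following worst-case behavior of Smale's process.

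| | $\rho<-1$ | $-1\le\rho<0$ | $0\le\rho<1$ |
|---|---|---|---|
| Fisher markets | exponential | polynomial | polynomial |
| Exchange economies | exponential; limit PSPACE-hard for rational $\rho$ | exponential | not treated |

The upper bound (Theorem 3.1) allows different exponents for different buyers and any starting prices. It is polynomial in the input size and the largest elasticity. When the exponents are bounded away from $-1$, it depends only on the elasticities, the initial imbalance and the accuracy.

The Fisher lower bound (Theorem 4.1) plays the role that the example of Klee and Minty (1972) plays for the simplex method. It holds from uniform starting prices. From another start it holds for every *gradual* process, whatever information the process uses. Here gradual means that demands stay within a given factor of supply and that prices change by at most that factor per step. A fast process must therefore make large price jumps or create large imbalances.

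In exchange economies, any amount of complementarity allows exponential trajectories (Theorem 5.1), including in the range where an equilibrium can be found by convex programming. Below the threshold, the process can carry out any polynomial-space computation (Theorem 5.2).

Three ingredients are borrowed. Counting oscillations through iterated tent maps is standard; see, for example, Telgarsky (2016). Separating scales so that a smooth path imitates a piecewise-linear one is the approach of Allamigeon et al. (2018) to the central path. The hardness proof uses reversible computation (Bennett 1973, 1989) and Fredkin's two-register form of reversible dynamics (Toffoli and Margolus 1987).

### 1.3 Organization

Section 2 fixes notation and explains the threshold. Sections 3 and 4 treat its two sides in Fisher markets. Section 5 treats exchange economies, and Section 6 concludes. All proofs are in the appendices.

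## 2 Preliminaries and Overview of the Approaches

We write $\log$ for the base-two logarithm and $\mathbf e_j$ for a unit vector. Products and quotients of vectors are taken coordinatewise. In Sections 4 and 5 and their proofs, implied constants may depend on $\rho$.

### 2.1 The trajectory in a Fisher market

Normalize $\sum_iw_i=1$, and let $b_j=p_jx_j(\mathbf p)$ be the spending on good $j$. Put
$$\underline\sigma=\min\{1,\min_i\sigma_i\},\qquad K=\max\{1,\max_i\sigma_i\},\qquad J_{jk}=-\frac{\partial\ln x_j}{\partial\ln p_k}.$$
Differentiating (1.1) gives the Jacobian formula of Zhang et al. (2025) in the form
$$\mathbf J=\operatorname{diag}(\mathbf b)^{-1}\sum_iw_i\big(\sigma_i\operatorname{diag}(\boldsymbol\gamma_i)+(1-\sigma_i)\boldsymbol\gamma_i\boldsymbol\gamma_i^\top\big). \tag{2.1}$$

**Lemma 2.1.** *In a CES Fisher market, $\mathbf J$ is self-adjoint for the inner product with weights $b_j$, and its eigenvalues lie in $[\underline\sigma,K]$. The demand $\mathbf x$ is a diffeomorphism of the open positive orthant. Smale's trajectory from $\mathbf p^0$ is the curve*
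$$\mathbf x(\mathbf p(t))=\mathbf s(t):=(1-t)\mathbf 1+t\,\mathbf x(\mathbf p^0), \tag{2.2}$$
*with $t$ decreasing from $1$ to $0$.*

### 2.2 Measuring a price path

The *length* of a path is $\int\|\tfrac{d}{dt}\ln\mathbf p\|_\infty\,dt$. Like Smale's trajectory, it does not depend on the units of the goods.

A price makes *$k$ swings of ratio $Q$* if, for some level $\pi$, there are $k+1$ successive times at which it is alternately at most $\pi/Q$ and at least $Q\pi$. The path then has length at least $2k\ln Q$.

For $Q\ge2$, a sequence $\mathbf p^0,\dots,\mathbf p^T$ is *$Q$-gradual* if all the vectors $\mathbf x(\mathbf p^k)$ and $\mathbf p^{k+1}/\mathbf p^k$ lie in $[1/Q,Q]^n$.

### 2.3 Where the threshold comes from

Suppose that a buyer spends almost all her money on good $k$ and a little on good $j$. By (1.1), her demand for $j$ is nearly proportional to $p_j^{-\sigma}p_k^{-(1-\sigma)}$. If she is the main buyer of $j$, keeping that market in balance requires
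$$\ln p_j\approx\rho\ln p_k+\text{constant}.$$
A price change is thus passed on with gain $|\rho|$. When all exponents are at least $-1$, the matrix $\mathbf J$ is diagonally dominant, and no network of buyers can amplify a change exponentially. When $\rho<-1$, a chain of ever poorer buyers does so. A buyer with two expensive goods responds to the larger of two prices. This folds the amplified signal, and each fold doubles the number of swings.

## 3 Polynomial Bounds for Fisher Markets

Assume that every $\rho_i\ge-1$, so that $\underline\sigma\ge1/2$. Normalize $\sum_jc_{ij}=1$, and let $\alpha$ be the least positive value of $w_ic_{ij}$. Choose $S\ge2$ with $\mathbf x(\mathbf p^0)\in[1/S,S]^n$, and define
$$G=\min\Big\{\frac1{2\underline\sigma-1},\ 2+2\ln\frac{4S^2}{\alpha}\Big\},\qquad \eta=\frac1{2048K^2G^2},$$
with $1/0=\infty$. The first term of $G$ comes from diagonal dominance. The second covers the threshold itself.

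**Lemma 3.1 (Bounded amplification).** *If $\mathbf x(\mathbf p)\in[1/(2S),2S]^n$, then $\|\mathbf J^{-1}\|_\infty\le G$.*

The Newton step from $\mathbf p$ toward a target demand $\mathbf s$ is
$$\mathbf p_+=\mathbf p\,(\mathbf 1+\mathbf d),\qquad \mathbf J\mathbf d=\mathbf 1-\mathbf s/\mathbf x(\mathbf p). \tag{3.1}$$

**Lemma 3.2 (One Newton step).** *Let $\mathbf s\in[1/S,S]^n$ and $e=\|\mathbf x(\mathbf p)/\mathbf s-\mathbf 1\|_\infty\le\eta$. Then $\|\mathbf d\|_\infty\le1/16$ and $\|\mathbf x(\mathbf p_+)/\mathbf s-\mathbf 1\|_\infty\le e^2/(4\eta)$.*

To discretize (2.2), we use the increasing function
$$\Lambda(t)=\ln\big(1+t(S-1)\big)-\ln\big(1-t(1-1/S)\big).$$

> **Discrete Smale process.** Choose $1=t_0>\dots>t_M=0$, with $M=\lceil8\ln S/\eta\rceil$, so that the values $\Lambda(t_k)$ are equally spaced. Set $t_k=0$ for $k>M$. Obtain $\mathbf p^{k+1}$ from $\mathbf p^k$ by one step (3.1) toward $\mathbf s(t_{k+1})$.

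**Theorem 3.1.** *In a CES Fisher market with all exponents in $[-1,1)$, Smale's trajectory from any $\mathbf p^0>0$ has length at most $2G\ln S$. The discrete process is $2S$-gradual. For $\epsilon\le1/10$, it reaches $\|\mathbf z\|_\infty\le\epsilon$ in*
$$O\big(K^2G^2\ln S+\ln\ln(1/\epsilon)\big)$$
*Newton steps.*

Both $\ln S$ and $G$ are bounded by polynomials in $K$ and the encoding length of the market and of $\mathbf p^0$.

## 4 Exponential Lower Bounds for Fisher Markets

### 4.1 A folding circuit

A *circuit of gain $a$* has nodes $1,\dots,n$. Nodes 1 and 2 are sources. Each node $j\ge3$ has a set $I_j\subseteq\{1,\dots,j-1\}$ of one or two inputs, with offsets $h_{jk}$. The *errors* of a signal vector $\mathbf y\in\mathbb R^n$ are
$$\Delta_1=y_1,\qquad\Delta_2=y_2,\qquad\Delta_j=y_j+a\max_{k\in I_j}(y_k+h_{jk}).$$

**Lemma 4.1 (Robust folding).** *Fix $a>1$ and put $\epsilon_1=(a-1)/(10a^3)$. For every integer $N\ge1$ and every $E\ge1$, there are $L$ with $2E\le L=O(E)$ and a circuit of gain $a$ with the following properties. It has $n=O(N+\log E)$ nodes, its offsets lie in $\{0,-L,2L\}$, and:*

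*(a) If $|\Delta_k|\le E$ for all $k\le j$, then $|y_j|=O(E^2)$.*

*(b) Let $\mathbf y^0,\dots,\mathbf y^T$ have all errors, and all coordinate changes between consecutive terms, at most $E$ in absolute value. Suppose that $y^0_1\le-1/2$ and $|y^T_1|\le\epsilon_1$, and that every one-input node has $|\Delta_j|\le\epsilon_1$ at times $0$ and $T$. Then there are $2^N+1$ successive times at which $y_n$ is alternately at least $L$ and at most $-L$.*

### 4.2 The market

Fix $\rho<-1$ and let $a=-\rho=(1-\sigma)/\sigma$. Given $Q\ge2$, take the circuit of Lemma 4.1 with $E=3(\log Q)/\sigma$. For a small $\delta>0$, define price scales and signals by
$$\pi_j=\delta^{2(j-1)},\qquad y_j=\log(p_j/\pi_j).$$
There is one good and one buyer for each node. For $j=1,2$, buyer $j$ has budget $\pi_j$ and wants only good $j$. For $j\ge3$, buyer $j$ has
$$w_j=\frac{\pi_j}{\delta},\qquad c_{jj}=\frac{\delta}{\pi_j^{1-\sigma}},\qquad c_{jk}=\Big(\frac{2^{h_{jk}}}{\pi_k}\Big)^{1-\sigma}\quad(k\in I_j), \tag{4.1}$$
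and wants no other good.

**Lemma 4.2 (The market evaluates the circuit).** *If $\delta\le2^{-C\log^2Q}$ for a sufficiently large $C=C(\rho)$, the following hold at every $\mathbf p$ with $\mathbf x(\mathbf p)\in[1/Q,Q]^n$:*

- *$|y_j+\log x_j|\le\epsilon_1/2$ at the sources;*
- *$|\Delta_j|\le|\log x_j|/\sigma+\epsilon_1/2$ at the one-input nodes;*
- *$|\Delta_j|\le E$ at all nodes.*

**Theorem 4.1.** *For every $\rho<-1$ there is $\epsilon_*>0$ with the following property. For all $N\ge1$ and $Q\ge2$, there is a Fisher market with $n=O(N+\log\log Q)$ goods and $n$ buyers. Each buyer has exponent $\rho$ and wants at most three goods. The budgets and nonzero weights have logarithms of absolute value $O(n\log^2Q)$. Moreover:*

*(a) From every $\mathbf p^0\in[1/Q,Q]^n$, Smale's process takes $p_n$ through at least $2^N$ swings of ratio $Q$ before it reaches $\|\mathbf z\|_\infty\le\epsilon_*$.*

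*(b) From the price vector with $\mathbf z(\mathbf p^0)=\mathbf e_1/2$, every $Q$-gradual sequence that reaches $\|\mathbf z\|_\infty\le\epsilon_*$ has at least $2^N$ steps.*

For constant $Q$ the bound is $2^{\Omega(n)}$. If $\rho$ is also rational, all data can be taken to be powers of two with $O(n)$ bits.

Part (b) covers every method that never increases some fixed $\ell_q$ norm of $\mathbf z$ and changes each price by a factor of at most $Q$ per step. Indeed, such a method keeps $\|\mathbf z\|_\infty\le1/2$. Examples are Newton and trust-region methods that enforce a decreasing residual and cap the relative step.

### 4.3 Comparison with other processes

The next lemma is an elementary instance of the known linear convergence of first-order dynamics. We include it to make the rate explicit.

**Lemma 4.3.** *Consider a Fisher market with a common exponent $\rho<0$, total budget one and equilibrium $\mathbf p^*$. On the price simplex, the tâtonnement $\mathbf p_+=\mathbf p\,\mathbf x(\mathbf p)$ satisfies*
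$$\mathrm{KL}(\mathbf p^*\|\mathbf p_+)\le(1-\sigma)\,\mathrm{KL}(\mathbf p^*\|\mathbf p).$$
*For constant $Q$, it reaches $\|\mathbf z\|_\infty\le\epsilon_*$ in $O(n)$ rounds from each start in Theorem 4.1.*

For large $n$, this tâtonnement therefore cannot be $Q$-gradual from the start in part (b). It must drive some demand outside $[1/Q,Q]$.

The hard markets are well conditioned in the sense of Zhang et al. (2025), since the eigenvalues of $\mathbf J$ lie in $[\sigma,1]$ at all prices. Theorem 4.1(a) applies to the curve that their barrier-free method follows. This does not contradict their superlinear rate, whose constant grows as the smallest budget shrinks. Their barrier method follows a different curve, on which demand may be a tiny fraction of supply, and our lower bound does not apply to it.

## 5 Exchange Economies

### 5.1 Any complementarity suffices

In an exchange economy, the owner of a good may sell less of it as its price rises. This gives an amplifier of gain $1/\sigma$, which exceeds one for every $\rho<0$.

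**Theorem 5.1.** *For every $\rho<0$ there is $\epsilon_*>0$ with the following property. For every $N\ge1$, there is an exchange economy with $O(N)$ goods and consumers, all with exponent $\rho$, and a start with $\mathbf z(\mathbf p^0)=\mathbf e_1/2$ from which Smale's process converges to an equilibrium. One price makes at least $2^N$ swings of ratio $2$ before $\|\mathbf z\|_\infty\le\epsilon_*$. The nonzero data, and the prices along the trajectory, have logarithms of absolute value $O(N)$.*

### 5.2 The selected equilibrium is PSPACE-hard

The constructions so far pass information in one direction only. When $\rho<-1$, an exchange economy can also support feedback. Call a map $\mathbf g:\mathbb R^n\to\mathbb R^n$ *admissible* if
$$g_j(\boldsymbol\xi)=\sum_{k\ne j}A_{jk}\xi_k+q_j(\xi_j),$$
where $A_{jk}\ge0$, each $q_j$ is a polynomial of degree at most two, and all coefficients are rational.

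**Lemma 5.1 (Realization).** *Fix a rational $\rho<-1$. Let $\mathbf g$ be admissible, with coefficients of total absolute value at most $M$, where $M\ge1$. Let $R\ge1$, and let $\delta\in(0,1/(2R)]$ be rational. One can construct in polynomial time an exchange economy with exponent $\rho$, and a positive number $U=O(M/\delta)$, such that*
$$\tilde{\mathbf g}(\boldsymbol\xi):=(U/\delta)\,\mathbf z(\mathbf 1+\delta\boldsymbol\xi)$$
*satisfies $\tilde{\mathbf g}(\mathbf 0)=\mathbf g(\mathbf 0)$. On $\|\boldsymbol\xi\|_\infty\le R$, the values and first partial derivatives of $\tilde{\mathbf g}-\mathbf g$ are $O(MR^3\delta)$. Each consumer owns one good and wants at most two.*

We apply the lemma to equations whose solution curve runs a reversible computation, two steps for each turn of a clock.

**Theorem 5.2.** *Fix a rational $\rho<-1$ and a language in PSPACE. From an input string one can construct in polynomial time an exchange economy with exponent $\rho$, a good $o$, and inverse-polynomial numbers $\epsilon,\eta>0$, such that $\|\mathbf z(\mathbf 1)\|_\infty=\epsilon$ and:*

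*(a) Smale's process from $\mathbf p=\mathbf 1$ converges to an equilibrium and keeps $\|\mathbf z\|_\infty\le4\epsilon$.*

*(b) Let a price sequence start at $\mathbf 1$, keep $\|\mathbf z\|_\infty\le4\epsilon$, change each price by at most $\eta$ per step, and end with $\|\mathbf z\|_\infty\le\epsilon/2$. Then it ends with $p_o\ge1+\eta$ if the input is in the language, and with $p_o\le1-\eta$ otherwise.*

*In particular, computing the limit of Smale's process to inverse-polynomial accuracy is PSPACE-hard, even when convergence is promised.*

## 6 Conclusion

In CES Fisher markets with a fixed exponent, Smale's process has a polynomial worst case exactly when the elasticity of substitution is at least one half. Below that value, access to the Jacobian does not remove the obstruction, because every gradual route to equilibrium can be exponentially long. In exchange economies with such elasticities, the equilibrium reached by the process can encode any polynomial-space computation.

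Three questions remain. We have not determined the worst case in exchange economies with gross substitutes. Theorem 4.1 does not cover Newton methods that allow very large imbalances or price jumps. Finally, the economies of Section 5 start at interior prices, and it would be interesting to obtain the same results under Smale's boundary condition.

## References

Allamigeon X, Benchimol P, Gaubert S, Joswig M (2018) Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* 2(1).

Bennett CH (1973) Logical reversibility of computation. *IBM J. Res. Develop.* 17(6).

Bennett CH (1989) Time/space trade-offs for reversible computation. *SIAM J. Comput.* 18(4).

Chen X, Paparas D, Yannakakis M (2017) The complexity of non-monotone markets. *J. ACM* 64(3).

Cheung YK, Cole R, Devanur N (2013) Tatonnement beyond gross substitutes? Gradient descent to the rescue. *Proc. STOC*.

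Cheung YK, Cole R, Tao Y (2018) Dynamics of distributed updating in Fisher markets. *Proc. EC*.

Codenotti B, McCune B, Penumatcha S, Varadarajan K (2005) Market equilibrium for CES exchange economies: Existence, multiplicity, and computation. *Proc. FSTTCS*.

Eisenberg E (1961) Aggregation of utility functions. *Management Sci.* 7(4).

Goldberg PW, Papadimitriou CH, Savani R (2013) The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. *ACM Trans. Econom. Comput.* 1(2).

Hirsch MD, Papadimitriou CH, Vavasis SA (1989) Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* 5(4).

Klee V, Minty GJ (1972) How good is the simplex algorithm? *Inequalities III* (Academic Press).

Papadimitriou CH (1994) On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. System Sci.* 48(3).

Papadimitriou CH, Yannakakis M (2010) An impossibility theorem for price-adjustment mechanisms. *Proc. Natl. Acad. Sci. USA* 107(5).

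Saari DG, Simon CP (1978) Effective price mechanisms. *Econometrica* 46(5).

Scarf H (1960) Some examples of global instability of the competitive equilibrium. *Internat. Econom. Rev.* 1(3).

Smale S (1976) A convergent process of price adjustment and global Newton methods. *J. Math. Econom.* 3(2).

Telgarsky M (2016) Benefits of depth in neural networks. *Proc. COLT*.

Toffoli T (1980) Reversible computing. *Proc. ICALP*.

Toffoli T, Margolus N (1987) *Cellular Automata Machines* (MIT Press).

Zhang C, He C, Jiang B, Ye Y (2025) The second-order tâtonnement: Decentralized interior-point methods for market equilibrium. arXiv:2508.04822.

## Appendix A Analysis of the Upper Bound

### A.1 Proof of Lemma 2.1

Since $\boldsymbol\gamma_i$ is a probability vector, $0\preceq\boldsymbol\gamma_i\boldsymbol\gamma_i^\top\preceq\operatorname{diag}(\boldsymbol\gamma_i)$. The symmetric sum in (2.1) therefore lies between $\underline\sigma\operatorname{diag}(\mathbf b)$ and $K\operatorname{diag}(\mathbf b)$. This proves the claims about $\mathbf J$.

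The same sum equals $-\operatorname{diag}(\mathbf p)\,\nabla\mathbf x\,\operatorname{diag}(\mathbf p)$, so $-\nabla\mathbf x\succ0$. Hence $\mathbf x$ is injective and is a local diffeomorphism. It is onto because an equilibrium exists for every positive supply vector (Eisenberg 1961), and its prices are positive since every good is wanted.

Along (1.2) we have $\dot{\mathbf z}=-\det(-\nabla\mathbf z)\,\mathbf z$. The determinant is positive and is bounded below on the compact curve (2.2). Thus the process traverses that curve. ∎

### A.2 Proof of Lemma 3.1

Write $S'=2S$. Every price is at most $S'$, because $b_k\le1$. Fix a good $j$ and a buyer $i$ who wants it.

- If $\sigma_i\le1$, then $\gamma_{ij}\ge c_{ij}(p_j/S')^{1-\sigma_i}\ge c_{ij}(p_j/S')^{1/2}$. Hence $S'p_j\ge b_j\ge\alpha(p_j/S')^{1/2}$, and $p_j\ge\alpha^2/S'^3$.
- If $\sigma_i>1$, let $k$ be the cheapest good she wants. Then $\gamma_{ik}\ge c_{ik}$, so $p_j\ge p_k\ge\alpha/S'$.

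In both cases $b_j\ge p_j/S'\ge\underline b:=\alpha^2/S'^4$.

By (2.1), row $j$ of $\mathbf J$ is a convex combination of the vectors $\sigma_i\mathbf e_j+(1-\sigma_i)\boldsymbol\gamma_i$. Therefore
$$J_{jj}-\sum_{k\ne j}|J_{jk}|\ge\min_i\big(\sigma_i-|1-\sigma_i|\big)=2\underline\sigma-1\ge0.$$
For small $h>0$ this gives $\|\mathbf I-h\mathbf J\|_\infty\le1-h(2\underline\sigma-1)$, and so
$$\|e^{-\tau\mathbf J}\|_\infty\le e^{-(2\underline\sigma-1)\tau}\le1\qquad(\tau\ge0).$$
The norm with weights $b_j$ lies between $\underline b^{1/2}\|\cdot\|_\infty$ and $\|\cdot\|_\infty$. Thus Lemma 2.1 also gives $\|e^{-\tau\mathbf J}\|_\infty\le\underline b^{-1/2}e^{-\tau/2}$.

Now use $\mathbf J^{-1}=\int_0^\infty e^{-\tau\mathbf J}d\tau$. The first estimate gives the first term of $G$. Together the estimates give the second term, since
$$\int_0^\infty\min\{1,\underline b^{-1/2}e^{-\tau/2}\}\,d\tau=\ln(1/\underline b)+2.\qquad∎$$

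### A.3 Proof of Lemma 3.2

Lemma 3.1 applies and gives $\|\mathbf d\|_\infty\le2Ge\le1/(16K)$. We may assume $\mathbf d\ne\mathbf 0$. For a buyer $i$ who wants $j$,
$$\frac{x_{ij}(\mathbf p(\mathbf 1+\tau\mathbf d))}{x_{ij}(\mathbf p)}=\frac{(1+\tau d_j)^{-\sigma_i}}{\sum_k\gamma_{ik}(1+\tau d_k)^{1-\sigma_i}}.$$
Consider complex $\tau$ with $|\tau|\le r:=1/(8K\|\mathbf d\|_\infty)$, and note that $r\ge2$. On this disk $|\ln(1+\tau d_k)|\le1/(7K)$. The numerator and denominator are each within $e^{1/7}-1<1/6$ of one. The quotient is therefore analytic and within $2/5$ of one.

By Cauchy's estimates, at $\tau=1$ it differs from its linear Taylor polynomial by at most $\frac25\sum_{l\ge2}r^{-l}\le r^{-2}$. Sum over the buyers. By (3.1), the linear parts add up to $s_j$, so
$$|x_j(\mathbf p_+)-s_j|\le64K^2\|\mathbf d\|_\infty^2\,x_j(\mathbf p)\le512K^2G^2e^2s_j=\frac{e^2}{4\eta}s_j.\qquad∎$$

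### A.4 Proof of Theorem 3.1

Treating the cases $x_j(\mathbf p^0)\ge1$ and $x_j(\mathbf p^0)<1$ separately gives $|\frac d{dt}\ln s_j(t)|\le\Lambda'(t)$. Also $\Lambda(1)-\Lambda(0)=2\ln S$. Since $\frac d{dt}\ln\mathbf p=-\mathbf J^{-1}\frac d{dt}\ln\mathbf s$, Lemma 3.1 gives the length bound.

We claim that $\|\mathbf x(\mathbf p^k)/\mathbf s(t_k)-\mathbf 1\|_\infty\le\eta/4$ for all $k$. This holds for $k=0$. Passing to $t_{k+1}$ changes each $\ln s_j$ by at most $\eta/4$. The error for the new target is then at most $(1+\eta/4)e^{\eta/4}-1\le\eta$, and Lemma 3.2 restores the claim.

The claim and the bound on $\mathbf d$ show that the sequence is $2S$-gradual. After $M$ steps the target is $\mathbf 1$ and $\|\mathbf z\|_\infty/(4\eta)\le1/16$. Each further step replaces this quantity by at most its square. ∎

## Appendix B Analysis of the Exponential Examples

### B.1 Proof of Lemma 4.1

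An *inverter* is a one-input node with offset zero. Choose $l$ with $a^l\ge2$ and put $C_1=\sum_{i=0}^{l+3}a^i$. Take any $L=O(E)$ with
$$(a-1)L\ge2C_1E.$$
Since $C_1>a-1$, we have $L\ge2E$.

*The initial chain.* Let $r$ be the least even integer with $a^r\ge10L$, so that $a^r<10a^2L$. Attach a chain of $r$ inverters to node 1, and call its last signal $u$. Follow it by a one-input node with offset $2L$, whose signal we call $y^{(0)}$.

*A folding stage.* Given a signal $y$, add a chain of $l+1$ inverters with signals $u_1,\dots,u_{l+1}$. Then add two nodes whose error-free relations are
$$v=-a\max\{u_l-L,\ u_{l+1}-L\},\qquad y'=-a\max\{v,\ y_2-L\}.$$
The circuit consists of the initial chain followed by $N$ stages in series, with outputs $y^{(1)},\dots,y^{(N)}=y_n$.

Without errors, a stage computes
$$f(y)=-a\max\{a(L-\mu(y)),-L\},\qquad\mu(y)=\max\{(-a)^ly,(-a)^{l+1}y\}\ge2|y|.$$
Thus $f(0)=-a^2L$, and $f(y)=aL$ for $|y|\ge L$. The map $f$ is $C_1$-Lipschitz and takes values in $[-a^2L,aL]$.

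Each node is $a$-Lipschitz in its inputs for the maximum norm. Errors of size at most $E$ therefore give $|y'-f(y)|\le C_1E$. By the choice of $L$,
$$|y|\ge L\ \Rightarrow\ y'\ge L,\qquad\qquad|y|\le E\ \Rightarrow\ y'\le-L. \tag{B.1}$$

*Proof of (a).* Signals in the initial chain are $O(a^rE)=O(E^2)$. Every stage output is $O(L)$, whatever its input. A stage has a bounded number of nodes, so all its internal signals are $O(E^2)$. The bound on $y_j$ uses only the errors of nodes $k\le j$.

*Proof of (b).* At times $0$ and $T$ we have $|u-a^ry_1|\le\epsilon_1a^r/(a-1)$. The definition of $\epsilon_1$ gives
$$\epsilon_1a^r\Big(1+\frac1{a-1}\Big)\le L.$$
Hence $u\le-4L$ at time $0$, and $|u|\le L$ at time $T$. It follows that $y^{(0)}\ge L$ at time $0$ and $y^{(0)}\le-L$ at time $T$.

Suppose that the input of a stage alternates between the two sides of $(-L,L)$ at $k+1$ times. Its steps are at most $E$, so strictly between any two consecutive such times it visits $[-E,E]$. By (B.1), the output is at least $L$ at the original times and at most $-L$ at the intermediate ones. It thus alternates at $2k+1$ times. Induction over the stages finishes the proof. ∎

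### B.2 Proof of Lemma 4.2

Apart from buyer $j$, only buyers $i>j$ can want good $j$. Their budgets sum to at most $2\delta\pi_j$. Their demand for $j$ is therefore $\vartheta_j2^{-y_j}$ for some $\vartheta_j\in[0,2\delta]$. At a source, $x_j=(1+\vartheta_j)2^{-y_j}$, which proves the claims there.

For $j\ge3$ we use induction. Define
$$M_j=\frac1{1-\sigma}\log\sum_{k\in I_j}2^{(1-\sigma)(y_k+h_{jk})}.$$
By the induction hypothesis and Lemma 4.1(a), $|M_j|=O(E^2)$, with a constant independent of $\delta$ and $j$. Equations (1.1) and (4.1) give
$$x_j=\frac{2^{-\sigma y_j}}{\delta\,2^{(1-\sigma)y_j}+2^{(1-\sigma)M_j}}+\vartheta_j2^{-y_j}. \tag{B.2}$$
With $M_j$ and $\vartheta_j$ held fixed, the right side is strictly decreasing in $y_j$. Put $\bar y_j=-aM_j-(\log x_j)/\sigma$. At $\bar y_j\pm\epsilon_1/2$, the right side equals
$$x_j\,2^{\mp\sigma\epsilon_1/2}\big(1+O(\delta\,2^{O(E^2)})\big).$$
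For large $C$, these two values lie on opposite sides of $x_j$. Hence $|y_j-\bar y_j|\le\epsilon_1/2$.

With one input, $M_j=y_k+h_{jk}$, which gives the second claim. With two inputs, $M_j$ exceeds their maximum by at most $1/(1-\sigma)$, which adds at most $1/\sigma$ to $|\Delta_j|$. In either case $|\Delta_j|\le(\log Q+1)/\sigma+1\le E$. ∎

### B.3 Proof of Theorem 4.1

Put $\epsilon_0=\sigma\epsilon_1/4$ and $\epsilon_*=\epsilon_0/6$. Choose $\delta=2^{-O(\log^2Q)}$ as in Lemma 4.2, and small enough that $2Q^2\delta^2\le\epsilon_0$. The bounds on the data follow from (4.1). For rational $\rho$, take $L$ and $\log(1/\delta)$ to be multiples of the denominator of $\sigma$. All data are then powers of two.

Consider a $Q$-gradual sequence with the following endpoints:

- At the start, $z_1=1/2$ and $|z_j|\le\epsilon_0$ for $j\ge2$.
- At the end, $\|\mathbf z\|_\infty\le\epsilon_0$.

If $|z_j|\le\epsilon_0$, then $|\log x_j|\le2\epsilon_0$. By Lemma 4.2, one-input nodes have error at most $\epsilon_1$ at both ends, and $|y_1|\le\epsilon_1$ at the end. At the start, $y_1\le-\log(3/2)+\epsilon_1/2\le-1/2$, because $\epsilon_1<1/50$. All errors and all steps of $\mathbf y$ are at most $E$.

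Lemma 4.1(b) now shows that $p_n$ makes $2^N$ swings of ratio $2^L$ about $\pi_n$. This proves (b). By fine subdivision, the same conclusion holds for a continuous path with such endpoints and with demands in $[1/Q,Q]^n$.

For (a), let $\mathbf p^0\in[1/Q,Q]^n$. The buyers other than buyer 1 have total budget at most $2\delta^2$. Hence
$$x_1(\mathbf p^0)\ge1/Q,\qquad x_j(\mathbf p^0)\le2Q\delta^2\quad(j\ge2).$$
Rescale the trajectory (2.2) by setting $\tilde{\mathbf p}(t)=(1-t)\mathbf p(t)$. Fisher demand is homogeneous of degree $-1$, so
$$\mathbf z(\tilde{\mathbf p}(t))=\frac t{1-t}\,\mathbf x(\mathbf p^0).$$
Let $t_1$ be the parameter at which the first coordinate equals $1/2$. The other coordinates are then at most $Q^2\delta^2\le\epsilon_0$. For $t\le t_1$, the demands at $\tilde{\mathbf p}(t)$ lie in $[1,3/2]$, and $1/(1-t)\le1+Q/2\le Q$.

Let $t_2$ be the parameter at which $\|\mathbf z(\mathbf p(t))\|_\infty=\epsilon_*$. Since $x_n(\mathbf p^0)\le1/2$, we have $t_2\le2\epsilon_*$. Therefore
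$$0\le z_j(\tilde{\mathbf p}(t_2))=\frac{t_2+z_j(\mathbf p(t_2))}{1-t_2}\le6\epsilon_*=\epsilon_0,$$
and in particular $t_2<t_1$.

The argument above applies to $\tilde{\mathbf p}$ between $t_1$ and $t_2$. On that interval $\tilde p_n\le p_n\le Q\tilde p_n$. Since $2^L\ge Q^2$, the price $p_n$ makes $2^N$ swings of ratio $Q$. ∎

### B.4 Proof of Lemma 4.3

Let $r_j=p_j/p_j^*$ and $\tau=1-\sigma\in(0,1)$. Write $\mathbb E_i$ for the average under the equilibrium shares $\boldsymbol\gamma_i^*$. Then $\gamma_{ij}=\gamma_{ij}^*r_j^\tau/\mathbb E_ir^\tau$. Also $\mathbf p^*=\sum_iw_i\boldsymbol\gamma_i^*$ and $\mathbf p_+=\sum_iw_i\boldsymbol\gamma_i$. Convexity of the divergence and Jensen's inequality give
$$\mathrm{KL}(\mathbf p^*\|\mathbf p_+)\le\sum_iw_i\big(\ln\mathbb E_ir^\tau-\tau\,\mathbb E_i\ln r\big)\le\tau\ln\sum_jp_j^*r_j+\tau\,\mathrm{KL}(\mathbf p^*\|\mathbf p).$$
The first term on the right is zero.

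The update does not depend on the scale of $\mathbf p$, so we may normalize the start. In the hard markets, all initial and equilibrium prices are at least $2^{-O(n)}$, and the initial divergence is $O(n)$. Each nonnegative term $p_j^*(r_j-1-\ln r_j)$ is at most the divergence. After $O(n)$ rounds, every $r_j$ thus stays within any prescribed constant of one. The same holds for $x_j=p_{+,j}/p_j$. ∎

### B.5 Proof of Theorem 5.1

*Construction.* Let $a=-\rho$, and choose an integer $r_0\ge0$ with $a'=a\sigma^{-r_0}>1$. Take the circuit of Lemma 4.1 with gain $a'$ and $E=1+\sigma^{-r_0-1}$, and let $\epsilon_1$ be its constant.

Represent each source by one good. Represent each other node by a *gate good* followed by $r_0$ *amplifier goods*. The last of these goods carries the node's signal. Number all goods consecutively, and define $\pi_j$ and $y_j$ as in Section 4.2.

Source and gate goods have the buyers of Section 4.2, with budgets held in the numéraire. A seller owns one unit of each of these goods and wants only the numéraire. An amplifier good $j$ has two consumers:

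- One owns $\delta^2$ units of good $j-1$ and wants only good $j$.
- The other owns $1/\delta$ units of good $j$. She has weight $1$ on the numéraire and weight $\delta^{-1}\pi_j^{-(1-\sigma)}$ on good $j$.

The first demands $2^{y_{j-1}-y_j}$ units of good $j$. The second is a net seller of $1/(\delta+2^{(1-\sigma)y_j})$ units.

For $t\in[0,1]$, define a limiting excess demand $\hat z_j$ and a nominal signal $\bar y_j$ as follows, with $M_j$ as in Section B.2.

| Good | $\hat z_j$ | $\bar y_j$ |
|---|---|---|
| source 1 | $2^{-y_1}-1$ | $-\log(1+t/2)$ |
| source 2 | $2^{-y_2}-1$ | $0$ |
| gate | $2^{-\sigma y_j-(1-\sigma)M_j}-1$ | $-aM_j$ |
| amplifier | $2^{y_{j-1}-y_j}-2^{-(1-\sigma)y_j}$ | $y_{j-1}/\sigma$ |

Each $\bar y_j$ depends only on earlier signals, so the deviations $y_j-\bar y_j$ form a system of coordinates. Let $\mathcal B_t$ be the cube on which all deviations are at most
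$$\iota=\frac{\epsilon_1\sigma^{r_0}}{2(r_0+1)}$$
in absolute value. On $\mathcal B_t$, one-input nodes have error at most $\epsilon_1$, and all nodes have error at most $E$. By Lemma 4.1(a), all signals there are bounded by a constant independent of $\delta$ and $N$.

*A solution in the cube.* On $\mathcal B_t$ we have $z_j=\hat z_j+O(\delta)$. The $j$th coordinate of $\hat{\mathbf z}-t\mathbf e_1/2$ is positive on the face with $j$th deviation $-\iota$ and negative on the opposite face. On both it is bounded away from zero.

For a sufficiently small constant $\delta$, the same signs hold for $\mathbf z-t\mathbf e_1/2$. Thus the equation $\mathbf z=t\mathbf e_1/2$ has no solution on the boundary of $\mathcal B_t$. By the Poincaré–Miranda theorem, it has a solution $\mathbf p^0$ in $\mathcal B_1$.

*Regularity.* Put $Z_{jk}=\partial z_j/\partial y_k$. The demand for good $j$ of a gate buyer $i>j$ is $O(\delta^{2(i-j)-1})$, and so are its derivatives. It depends only on signals of index at most $i$. Hence
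$$Z_{jk}=O(\delta^{k-j})\quad(k>j),\qquad Z_{jk}=\partial\hat z_j/\partial y_k+O(\delta)=O(1)\quad(k\le j).$$
The diagonal entries are negative and bounded away from zero. For an amplifier this follows from $2^{-\sigma\iota}>1-\sigma$.

The similar matrix with entries $\delta^{(j-k)/2}Z_{jk}$ has off-diagonal entries $O(\delta^{|j-k|/2})$. For small $\delta$ it is strictly diagonally dominant. Therefore $\det(-\nabla\mathbf z)>0$ on every $\mathcal B_t$.

*The trajectory.* Smale's process from $\mathbf p^0$ follows $\mathbf z=t\mathbf e_1/2$ with $t$ decreasing. It cannot reach the boundary of $\mathcal B_t$. By compactness and regularity it continues to $t=0$, where it converges to an equilibrium.

We have $y_1\le-1/2$ at $t=1$, and $|y_1|\le\epsilon_1$ at $t=\epsilon_1/2$. Lemma 4.1(b) gives the swings, with $\epsilon_*=\epsilon_1/4$.

Finally, change units so that all supplies equal one. Good 1 already has unit supply, and the markets for goods $2,\dots,n$ clear along the trajectory. The statement is therefore unaffected. ∎

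## Appendix C Analysis of the Hardness Construction

### C.1 Proof of Lemma 5.1

Consider four consumers who trade only good $j$ and the numéraire. For a constant $c$, their contributions to $p_jz_j$ are the following functions of $p=p_j$.

| Endowment | Weights on $(0,j)$ | Contribution | Limit as $c\to\infty$ |
|---|---|---|---|
| $1$ of good $0$ | $(0,1)$ | $1$ | $1$ |
| $c$ of good $j$ | $(1,c)$ | $-cp/(1+cp^{1-\sigma})$ | $-p^\sigma$ |
| $c$ of good $0$ | $(c,1)$ | $cp^{1-\sigma}/(c+p^{1-\sigma})$ | $p^{1-\sigma}$ |
| $1$ of good $j$ | $(1,0)$ | $-p$ | $-p$ |

The *jet* of a function is its value and first two derivatives in $\ln p$ at $p=1$. The jet of $p^e$ is $(1,e,e^2)$.

Since $\rho<-1$, we have $0<\sigma<1-\sigma<1$. Any three of the four limiting jets are independent. The linear relation among the jets of the four powers is a third divided difference, whose coefficients alternate in sign. The signs in the last column also alternate. So the four limiting jets satisfy a relation with strictly positive coefficients.

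Both properties persist for a large fixed integer $c$, and the jets are then rational. Any rational jet is consequently a nonnegative rational combination of the four, with coefficients bounded by a constant times its norm. To find one, represent the jet by three of them and add a multiple of the positive relation. Such a combination is realized by scaling the four endowments.

For each $A_{jk}>0$, add a consumer who owns $A_{jk}$ units of good $k$ and wants only good $j$. At $\mathbf p=\mathbf 1+\delta\boldsymbol\xi$, these consumers together contribute
$$\delta\sum_kA_{jk}\xi_k+\sum_kA_{jk}-p_j\sum_kA_{kj}$$
to $p_jz_j$. For each $j$, also add a combination of the four consumers with the same jet as
$$\delta\,q_j\big((p-1)/\delta\big)-\sum_kA_{jk}+p\sum_kA_{kj}.$$
Its coefficients are $O(M/\delta)$, and so is its third derivative on $[1/2,3/2]$.

By Taylor's theorem, $p_jz_j/\delta-g_j$ vanishes at $\boldsymbol\xi=\mathbf 0$. On the given box, it and its first derivatives are $O(MR^3\delta)$. Dividing by $p_j=1+\delta\xi_j$ adds errors of the same order.

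All supplies are $O(M/\delta)$. Raise them to a common value $U$ by adding consumers who own and want a single good. This leaves excess demand unchanged. Then divide all endowments by $U$. ∎

### C.2 A reversible computation

We use two published facts.

1. For a language in PSPACE and an input, one can construct in polynomial time successor and predecessor circuits for a directed graph on $\{0,1\}^k$ with in- and out-degrees at most one. The vertex $0^k$ begins a path with at least one edge. The first bit of the last vertex of that path tells whether the input is in the language (Bennett 1989; Papadimitriou 1994).
2. Suppose that a bijection on a set of strings and its inverse are given by circuits. One can construct in polynomial time a sequence of Toffoli gates that computes the bijection in place, using auxiliary bits that start and end with fixed values (Bennett 1973; Toffoli 1980).

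**Lemma C.1.** *For a language in PSPACE and an input, one can construct in polynomial time a permutation $F$ of $\{\pm1\}^\nu$, a state $\mathbf s_0$, and two coordinates $\mathsf Y,\mathsf N$ with the following properties, where $\mathbf s_k=F^k(\mathbf s_0)$ for $k\in\mathbb Z$.*

- *Each coordinate of $F$ and of $F^{-1}$ depends on at most three coordinates.*
- *The coordinate named after the wrong answer equals $1$ in every $\mathbf s_k$.*
- *The coordinate named after the right answer equals $1$ in $\mathbf s_{-1}$ and $\mathbf s_0$, and equals $-1$ in some $\mathbf s_k$ with $k>0$.*

*Proof.* Give each vertex of the graph a direction bit. Move one edge in that direction when possible, and otherwise reverse the direction. This is a permutation with an easily computed inverse. The orbit of $0^k$ runs back and forth along its path.

Append two bits that indicate a vertex without successor whose first bit says yes, or no, respectively. By the second fact, the induced bijection is computed by Toffoli gates $C_1,\dots,C_H$, and we may assume $H\ge2$. On $H$ blocks of bits, define
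$$F(\mathbf a^1,\dots,\mathbf a^H)=(C_H\mathbf a^H,C_1\mathbf a^1,\dots,C_{H-1}\mathbf a^{H-1}).$$
Start with the initial string and its auxiliary bits in the first block, and with zeros elsewhere.

Toffoli gates fix the zero string. So the first block is zero except at multiples of $H$, when it holds a state of the orbit. Let $\mathsf Y,\mathsf N$ be the indicator bits of that block. Finally, write the bits $0,1$ as $1,-1$. ∎

### C.3 A curve that runs the computation

Let $\chi_j$ be the multilinear polynomial that equals $1$ where $F_j\ne(F^{-1})_j$ and $0$ elsewhere on $\{\pm1\}^\nu$. It involves at most six variables.

On the unit circle in $\mathbb C$, let $\bar\psi(\zeta)=\zeta^2-1$ on the upper half and $\bar\psi(\zeta)=0$ on the lower half. This function is continuous and vanishes at $\pm1$. For a small absolute constant $\beta_0$, choose a polynomial $\psi$ in $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$, with complex rational coefficients, such that $|\psi-\bar\psi|\le\beta_0$ on the circle and $\psi(\pm1)=0$. It exists by Weierstrass approximation followed by an affine correction.

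The variables are $\mathbf w=(\mathbf u,\mathbf v,\zeta,o)\in\mathbb C^\nu\times\mathbb C^\nu\times\mathbb C\times\mathbb R$, which makes $4\nu+3$ real variables. Let $\Phi(\mathbf w)$ consist of the $4\nu+2$ real components of
$$u_j^2-1-\chi_j(\mathbf v)\psi(\zeta),\qquad v_j^2-1-\chi_j(\mathbf u)\psi(-\zeta),$$
$$|\zeta|^2-1,\qquad o-\operatorname{Re}(u_{\mathsf N}+v_{\mathsf N}-u_{\mathsf Y}-v_{\mathsf Y}).$$
The remaining equation will be a multiple of
$$h(\mathbf w)=\operatorname{Re}(u_{\mathsf Y}+v_{\mathsf Y}+u_{\mathsf N}+v_{\mathsf N})-3.$$
At $\mathbf w^0=(\mathbf s_{-1},\mathbf s_0,1,0)$ we have $\Phi=\mathbf 0$ and $h=1$.

We next define an ideal motion $(\bar{\mathbf u},\bar{\mathbf v})(\theta)$, with clock $\zeta=e^{\mathrm i\pi\theta}$. For $\theta\in[k,k+1]$ with $k$ even, set
$$\bar{\mathbf v}=\mathbf s_k,\qquad\bar u_j=(\mathbf s_{k-1})_j\exp\big(\mathrm i\pi\chi_j(\mathbf s_k)(\theta-k)\big).$$
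For odd $k$, exchange the roles of the two registers. The moving register passes from $\mathbf s_{k-1}$ to $\mathbf s_{k+1}$. The motion is thus continuous, periodic and $\pi$-Lipschitz. It solves the first two families of equations with $\bar\psi$ in place of $\psi$.

Call $\mathbf w$ *legal at angle $\theta$* if $\zeta=|\zeta|e^{\mathrm i\pi\theta}$ and every coordinate of $(\mathbf u,\mathbf v)$ is within $1/100$ of its ideal value at $\theta$.

**Lemma C.2.** *There are absolute constants $\beta_0,\beta\in(0,1/100)$ such that the following hold whenever $\mathbf w$ is legal at $\theta$ and $\|\Phi(\mathbf w)\|_\infty\le\beta$.*

*(a) Every $\mathbf w'$ with $\|\mathbf w'-\mathbf w\|_\infty\le\beta$ is legal at its clock angle nearest to $\theta$.*

*(b) The Jacobian of $\Phi$ with respect to $(\mathbf u,\mathbf v,|\zeta|,o)$ has an inverse of bounded $\ell_\infty$ norm.*

*(c) $|h|\le3.1$. If $h\le0.6$, then $o\ge1/3$ when the answer is yes, and $o\le-1/3$ when it is no.*

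*Proof.* Assume that $\theta$ lies in an even phase. The odd case is symmetric. Once $\beta_0$ and $\psi$ are fixed, we can take $\beta\le\beta_0$ so small that
$$|\psi(-\zeta)|\le2\beta_0,\qquad|\psi(\zeta)-\bar\psi(e^{\mathrm i\pi\theta})|\le2\beta_0.$$
The polynomials $\chi_j$ and their gradients are bounded by absolute constants on the region considered. Hence $|v_j^2-\bar v_j^2|=O(\beta_0)$. Legality gives $|v_j+\bar v_j|\ge1$, so $|v_j-\bar v_j|=O(\beta_0)$. The equation for $u_j$ then gives $|u_j-\bar u_j|=O(\beta_0)$ in the same way.

These implied constants do not depend on $\psi$. For small $\beta_0$, both deviations are therefore at most $1/200$. Passing to $\mathbf w'$ changes the angle and the registers by $O(\beta)$, which proves (a).

The Jacobian of the first two families with respect to $(\mathbf u,\mathbf v)$ has the block form
$$\begin{pmatrix}2\operatorname{diag}(\mathbf u)&O(1)\\O(\beta_0)&2\operatorname{diag}(\mathbf v)\end{pmatrix},$$
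with bounds in the $\ell_\infty$ operator norm. Its inverse is bounded for small $\beta_0$. The equations for $|\zeta|$ and $o$ extend it to a block triangular matrix, which proves (b).

For (c), the two coordinates of the wrong answer have ideal value $1$, so their real parts sum to a number in $[1.98,2.02]$. The real parts for the right answer sum to a number in $[-2.02,2.02]$. This bounds $h$. If $h\le0.6$, the latter sum is at most $1.62$. Then $o$ has the stated sign, and $|o|\ge0.36-\beta\ge1/3$. ∎

### C.4 Proof of Theorem 5.2

*An admissible system.* The map $\Phi$ has bounded degree. Using $4xy=(x+y)^2-(x-y)^2$, evaluate it by a straight-line program of bounded depth with affine operations and squarings. Give each operation a new variable and a defining equation. Let each squaring act on its own copy of its argument.

For each variable $\xi$, add a mirror variable $\xi'$ with the equation $\xi'+\xi=0$. Use the mirrors to remove all negative linear coefficients. Finally, append the equation $\lambda h=0$, where $\lambda>0$ is chosen below.

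The resulting system is square. Assign each equation that contains a square to the variable being squared, and assign the other equations bijectively to the remaining variables. Translate the variables so that the evaluation at $\mathbf w^0$ is the origin. This gives an admissible map $\mathbf g$. Let $j_*$ be the index of the equation $\lambda h$, and write $\mathbf g'$ for the other components. Then $\mathbf g(\mathbf 0)=\lambda\mathbf e_{j_*}$.

Let $\mathbf r$ be the vector of residuals of the auxiliary equations. Each residual is its own variable plus a polynomial in earlier variables. So $\boldsymbol\xi\mapsto(\mathbf w,\mathbf r)$ is a polynomial bijection. It and its inverse have bounded degree and polynomially bounded coefficients. In these coordinates, up to the order of the components,
$$\mathbf g'=\big(\Phi(\mathbf w)+\mathbf D(\mathbf w,\mathbf r),\ \mathbf r\big),\qquad\mathbf D(\mathbf w,\mathbf 0)=\mathbf 0, \tag{C.1}$$
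for a polynomial map $\mathbf D$ of the same kind.

*Parameters.* Legality and $\|\Phi\|_\infty\le\beta$ imply $\|\mathbf w\|_\infty\le5$. Choose a polynomially bounded $R$ such that $\|\mathbf w\|_\infty\le5$ and $\|\mathbf r\|_\infty\le1$ imply $\|\boldsymbol\xi\|_\infty\le R-1$.

Call a point *good* if it is legal at some angle, $\|\boldsymbol\xi\|_\infty\le R$ and $\|\mathbf g'\|_\infty\le5\lambda$. By (C.1) and Lemma C.2(b), we can choose an inverse-polynomial $\lambda$ so that every good point has these properties:

- $\|\Phi\|_\infty\le\beta$, and hence $\|\boldsymbol\xi\|_\infty\le R-1$.
- The Jacobian of $\mathbf g'$ with respect to $(\mathbf u,\mathbf v,|\zeta|,o,\mathbf r)$ has a polynomially bounded inverse.

Apply Lemma 5.1 with an inverse-polynomial $\delta$. Take it so small that $\|\tilde{\mathbf g}-\mathbf g\|_\infty\le\lambda/100$ on the box, and that the corresponding Jacobian of $\tilde{\mathbf g}'$ is invertible at every good point. Set
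$$\epsilon=\lambda\delta/U,\qquad\eta=\beta\delta.$$
Then $\mathbf z(\mathbf 1)=\epsilon\mathbf e_{j_*}$. The good of the variable $o$ has price $1+\delta o$.

*Proof of (b).* The first point of the sequence is good. If one point is good, the next lies in the box and is legal by Lemma C.2(a). At that point $\|\tilde{\mathbf g}\|_\infty\le4\lambda$, so it is good too.

At the last point $|\tilde g_{j_*}|\le\lambda/2$, so $h\le0.51$. By Lemma C.2(c), $|p_o-1|\ge\delta/3\ge\eta$, with the stated sign.

*Proof of (a).* Consider the good points at which $\tilde{\mathbf g}'=\mathbf 0$. They form a compact set, since the ideal motion is periodic. By Lemma C.2(a), this set is relatively open in the zero set of $\tilde{\mathbf g}'$. By the implicit function theorem, it is a smooth curve on which the clock angle is a local coordinate. Its component $\Gamma$ through the origin is therefore a closed curve.

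Travel around $\Gamma$ repeatedly in the direction of increasing angle. The continuously lifted angle $\theta$ grows without bound, and by Lemma C.2(a) the point stays legal at $\theta$. Eventually $\theta$ equals an integer $k$ for which the right-answer coordinate of $\mathbf s_k$ is $-1$. There $h<-0.9$, so $z_{j_*}<0$. Since $z_{j_*}>0$ at the start, $\Gamma$ contains an equilibrium.

On $\Gamma$ we have $\mathbf z=z_{j_*}\mathbf e_{j_*}$, so the vector field (1.2) equals
$$z_{j_*}\operatorname{adj}(-\nabla\mathbf z)\,\mathbf e_{j_*}.$$
This column of the adjugate consists of the signed maximal minors of $\nabla\mathbf z$ with row $j_*$ removed. That matrix has full row rank on $\Gamma$. The column is thus nonzero and tangent to $\Gamma$, and the field vanishes on $\Gamma$ exactly at equilibria.

The trajectory from $\mathbf 1$ therefore moves monotonically along $\Gamma$ and converges to the first equilibrium in its direction. Along the way $|h|\le3.1$, so $\|\mathbf z\|_\infty\le4\epsilon$. This proves (a).

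Finally, apply (b) to a fine subdivision of the arc from $\mathbf 1$ to the limit. Any approximation of the limit with error less than $\eta$ decides whether the input is in the language. ∎
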